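# On the existence of strict solutions of smooth vector problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A differentiable real function has no unconstrained strict minimum of order one, but a differentiable map from a Banach space $X$ into a Banach space $Y$ ordered by a cone $K$ may have one. We ask for which $X$, $Y$ and $K$ this can occur. If $K$ is normal and $X$ is $\ell_p$ ($1\le p<\infty$), $c_0$ or $C[0,1]$, we prove that it occurs exactly when $X$ embeds isomorphically into $Y$. The same statement is false for $X=L_p[0,1]$ with $1<p<\infty$, $p\ne2$, even when $Y=X$ and $K$ is solid. For $X=Y=\ell_2$, the attainable strictness constant, relative to the norm of the derivative, is positive for every self-dual cone but can be arbitrarily small. Finally, among spaces with an unconditional basis and finite cotype, we characterize those in which every infinite dimensional subspace, ordered by any normal cone, admits such solutions for some infinite dimensional $X$.

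**Keywords** Vector optimization · Strict efficiency · Normal cone · Asymmetric norm · Distortion · Tightness by support

**Mathematics Subject Classification** 90C29 · 90C48 · 46B03 · 46B40

## 1 Introduction

Strict (or sharp) efficiency strengthens Pareto efficiency by a growth condition. Criteria for a given point to be a strict solution can be found in [8,13,22]; see [4] for recent work on the scalar notion. Durea [5] obtained subdifferential conditions on infinite dimensional spaces, for both solid and non-solid ordering cones. He also noted that a scalar strict solution of order one requires either nonsmoothness or an active constraint.

Vector problems do not have this restriction. For instance, every point is a strict solution for the map $x\mapsto(x,-x)$ from $\mathbb R$ into $\mathbb R^2$ ordered by $\mathbb R^2_+$. This suggests the following question.

*Given an ordered Banach space $(Y,K)$, on which Banach spaces $X$ can a smooth unconstrained problem with values in $Y$ have a strict solution?*

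We call such spaces $X$ admissible. Equivalently, we ask when the ball inclusion [5, (10)] can be satisfied by a smooth map without constraints. For finite dimensional $X$ the answer is elementary: one needs $\dim X<\dim Y$, whatever the cone. In general $X$ must embed into $Y$, and the issue is whether the order imposes anything more. We have not found this question in the literature. Our answers are as follows.

- For $X=\ell_p$, $c_0$ or $C[0,1]$, a normal order imposes nothing more (Corollary 3.2 and Proposition 3.4).
- For $1<p<\infty$, $p\neq 2$, the space $L_p$ has a solid normal cone for which $L_p$ is not admissible (Theorem 3.6).
- For self-dual cones in $\ell_2$, the positive result holds with no uniform constant (Theorem 3.7).
- Some uniformly convex spaces with solid normal cones have no infinite dimensional admissible space. For subspaces of spaces with an unconditional basis and finite cotype, such a failure always comes from a block sequence that is tight by support (Corollary 4.2 and Theorem 4.3).

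The closest earlier results belong to Banach space geometry. The distance to $K$ is an asymmetric norm, and we look for subspaces on which it is equivalent to the given norm. Bachir and Flores [1] studied when an asymmetric norm is equivalent to its symmetrization on the whole space. The non-symmetric Dvoretzky theorem [16] gives suitable subspaces, but only of finite dimension. In $c_0$, an infinite dimensional one can be deduced from Gowers' stabilization theorem [9]. In $\ell_1$, it can be extracted from the proof of Rosenthal's theorem [21].

In $\ell_2$, however, stabilization fails. Odell and Schlumprecht [20] record that there is a subset $C$ of the unit sphere, at positive distance from $-C$, which comes arbitrarily close to every infinite dimensional subspace. Theorem 3.1 shows that the unit vectors of a normal convex cone never form such a set. Its proof uses a sorting procedure in place of stabilization.

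The plan is the following. Section 2 reduces the question to linear geometry. Section 3 treats the classical spaces, and Section 4 treats spaces with an unconditional basis.

## 2 Preliminaries

All spaces are real Banach spaces, and subspaces are closed. We write $U_X$ for the closed unit ball of $X$, $L_p$ for $L_p[0,1]$, and $|A|$ for Lebesgue measure. Standard facts on bases and lattices are taken from [18].

An ordering cone $K\subset Y$ is closed, convex, pointed and different from $\{0\}$. Its dual cone is $K^*$. The cone is *solid* if it has interior points. It is *normal* if there is $c$ such that $\|k\|\le c\|k+k'\|$ for all $k,k'\in K$.

Following [5, Definition 4.1], with order one and no constraints, $\bar x$ is a *strict solution* of constant $\mu>0$ for $f:X\to Y$ if
$$d(f(x)-f(\bar x),-K)\ge\mu\|x-\bar x\|$$
for all $x$ near $\bar x$.

**Definition 2.1** The space $X$ is *admissible* for $(Y,K)$ if some $f:X\to Y$ has a strict solution at which it is Gâteaux differentiable, with a bounded linear derivative. A subspace $E\subset Y$ is *transversal* if there is $\mu>0$ such that $d(y,K)\ge\mu\|y\|$ for all $y\in E$.

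The next reduction is routine; compare [1] for the use of Baire's theorem.

**Proposition 2.2** *The following are equivalent:*

(i) *$X$ is admissible;*

(ii) *$X$ is isomorphic to a transversal subspace of $Y$;*

(iii) *$A^*(K^*)=X^*$ for some bounded linear operator $A:X\to Y$.*

*Proof* If $\bar x$ is a strict solution of constant $\mu$ and $A=\nabla f(\bar x)$, then passing to the limit in difference quotients gives
$$d(Ax,-K)\ge\mu\|x\|,\qquad x\in X. \tag{1}$$
Thus $A$ is an isomorphic embedding, and its range is transversal with constant $\mu/\|A\|$. Conversely, an isomorphism $A$ onto a transversal subspace satisfies (1) for some $\mu>0$, so every point is a strict solution for $f=A$.

The function $d(\cdot,-K)$ is the support function of $K^*\cap U_{Y^*}$. Hence (1) is equivalent to
$$\mu U_{X^*}\subset A^*(K^*\cap U_{Y^*}).$$
This implies (iii). Conversely, under (iii) the set on the right is convex, weak$^*$ compact and absorbing. By Baire's theorem it is a neighborhood of $0$. □

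In particular, admissibility is the same whether one asks for Gâteaux differentiable, $C^\infty$ or linear objectives.

We call a sublinear functional $\rho$ on a space $Z$ an *equivalent half-norm* if, for some $\kappa\geq1$,
$$0\le\rho(y)\le\kappa\|y\|,\qquad \|y\|\le\kappa\big(\rho(y)+\rho(-y)\big),\qquad y\in Z. \tag{2}$$
This property passes to subspaces and survives renorming.

If $K$ is normal, then $d(\cdot,K)$ is an equivalent half-norm. Indeed, if $y=k+a$ and $-y=k'+b$ with $k,k'\in K$, then $\|y\|\le c\|a+b\|+\|a\|$.

We say that $\rho$ is *degenerate* if its infimum on the unit sphere of every infinite dimensional subspace is zero. Applying this to successive tails and using the continuity of $\rho$ gives the following fact.

**Lemma 2.3** *If $\rho$ is degenerate and $\varepsilon_k>0$, then every basic sequence has a normalized block sequence $(y_k)$ with $\rho(y_k)<\varepsilon_k$ for all $k$.*

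## 3 Classical case

### 3.1 The case of $\ell_p$, $c_0$ and $C[0,1]$

A basis is *subsymmetric* if it is unconditional and equivalent to all its subsequences.

**Theorem 3.1** *On a space with a subsymmetric basis, no equivalent half-norm is degenerate.*

*Proof* After renorming, the basis $(e_j)$ is normalized, 1-unconditional and isometrically equivalent to its subsequences. Suppose that $\rho$ satisfies (2) and is degenerate. Fix an integer $r\geq1$ and put $N=2^{2r-1}$. We shall construct $2r$ disjoint unit vectors that almost form a decreasing chain, and then show that this bounds $r$.

*Step 1: arrays.* An *array* is a family
$$v_{i,n}=\sum_{j\in I_n}a_j\,e_{N(j-1)+\pi_j(i)},\qquad 1\le i\le N,\quad n\ge1,$$
where $I_1<I_2<\cdots$ are finite sets, $a_j>0$, $\|\sum_{j\in I_n}a_je_j\|=1$, and each $\pi_j$ is a permutation of $\{1,\dots,N\}$. The $v_{i,n}$ are disjointly supported unit vectors. For a given array, write $i\succ i'$ if
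$$\sum_n\rho(v_{i,n}-v_{i',n})<\infty .$$

*Step 2: comparisons.* Let $\omega$ be an involution of $\{1,\dots,N\}$, and let $i_0$ satisfy $\omega(i_0)\ne i_0$. Lemma 2.3 gives unit vectors
$$y_k=\sum_{n\in F_k}b_n\,(v_{i_0,n}-v_{\omega(i_0),n}),\qquad \rho(y_k)<2^{-k},$$
with $F_1<F_2<\cdots$ and $b_n\ne0$. Let $\omega_n$ be the identity if $b_n>0$, and let $\omega_n=\omega$ if $b_n<0$. Put
$$v'_{i,k}=c_k\sum_{n\in F_k}|b_n|\,v_{\omega_n(i),n},$$
where $c_k>0$ is the normalizing factor. This factor does not depend on $i$, and $(v'_{i,k})$ is again an array. It has two properties.

(a) In the new array, $i_0\succ\omega(i_0)$. Indeed, $v'_{i_0,k}-v'_{\omega(i_0),k}=c_ky_k$, and this identity also gives $c_k\le2$.

(b) If both $i\succ i'$ and $\omega(i)\succ\omega(i')$ in the old array, then $i\succ i'$ in the new one. Indeed, $c_k|b_n|\le1$ by unconditionality, so
$$\sum_k\rho(v'_{i,k}-v'_{i',k})\le\sum_n\rho(v_{i,n}-v_{i',n})+\sum_n\rho(v_{\omega(i),n}-v_{\omega(i'),n}).$$

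We call this passage to a new array a *comparison*.

*Step 3: long chains.* Let $J$ be a set of $2^{l-1}$ indices. We claim that any array can be transformed into one having a chain $i_1\succ\cdots\succ i_l$ of distinct elements of $J$, by finitely many comparisons whose involutions fix all indices outside $J$. By (b), such comparisons preserve the relations between indices outside $J$.

For $l=1$ there is nothing to prove. Assume the claim for $l$, and split a set of $2^l$ indices into halves. Produce a chain $i_1\succ\cdots\succ i_l$ in the first half, and then a chain $j_1\succ\cdots\succ j_l$ in the second. Let $\omega$ exchange $i_t$ with $j_t$ for every $t$ and fix all other indices. Make the comparison with $i_0=i_1$. By (a) and (b), the resulting array satisfies
$$i_1\succ j_1\succ\cdots\succ j_l .$$
This proves the claim.

Take $l=2r$ and then $n$ large. We obtain disjointly supported unit vectors $v_1,\dots,v_{2r}$ whose differences $d_l=v_l-v_{l+1}$ satisfy $\sum_{l<2r}\rho(d_l)\le1/r$.

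*Step 4: the contradiction.* Let $0\le\alpha_l\le\beta_l\le r$. Write $-\sum\alpha_ld_l=\sum(\beta_l-\alpha_l)d_l-\sum\beta_ld_l$. Then (2) and sublinearity give
$$\Big\|\sum\alpha_ld_l\Big\|\le\kappa\sum\beta_l\rho(d_l)+\kappa\rho\Big(-\sum\beta_ld_l\Big)\le\kappa+\kappa^2\Big\|\sum\beta_ld_l\Big\|. \tag{3}$$

First take all $\beta_l=1$, with $\alpha_l=1$ for odd $l$ and $\alpha_l=0$ for even $l$. The two sums are $v_1-v_2+\cdots-v_{2r}$ and $v_1-v_{2r}$. By unconditionality,
$$\Big\|\sum_l\pm v_l\Big\|\le\kappa+2\kappa^2$$
for every choice of signs.

Next take $\beta_l=\min\{l,2r-l\}$, $\alpha_r=r$, and all other $\alpha_l=0$. Now $\sum\beta_ld_l=\sum_{l\le r}v_l-\sum_{l>r}v_l$, so (3) gives
$$r\le\|rd_r\|\le\kappa+\kappa^2(\kappa+2\kappa^2).$$
Since $r$ was arbitrary, this is impossible. □

**Corollary 3.2** *Let $Z$ be $c_0$ or $\ell_p$, $1\le p<\infty$.*

(i) *If $K\subset Y$ is normal, then $Z$ is admissible if and only if it embeds into $Y$.*

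(ii) *If $Y=Z$ and $K$ is normal, then an arbitrary space $X$ is admissible if and only if it embeds into $Y$.*

(iii) *Let $K$ be any ordering cone in $Y=Z$ or in $Y=L_p$, $1\le p<\infty$. Then some infinite dimensional space is admissible if and only if $d(\cdot,K)$ is an equivalent half-norm on some infinite dimensional subspace.*

*Proof* If $K$ is normal, Theorem 3.1 shows that every copy of $Z$ in $Y$ contains an infinite dimensional transversal subspace. That subspace contains a further copy of $Z$ [18, Proposition 2.a.2]. Together with Proposition 2.2, this proves (i) and (ii).

For (iii), note that $d(\cdot,K)$ satisfies (2) on every transversal subspace. Conversely, every infinite dimensional subspace of $Y$ contains $c_0$ or some $\ell_q$ (see [15] for $L_p$), so Theorem 3.1 applies. □

Solidity cannot replace normality.

*Example 3.3* Let $Y$ be the Hilbert space $H^1(0,1)$, ordered by the solid cone of nonnegative functions. Adding a constant to $y$ shows that $d(y,K)\le\|y\|_\infty$. The embedding of $Y$ into $C[0,1]$ is compact, so every transversal subspace is finite dimensional.

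For $C[0,1]$ it is enough to localize the Banach–Mazur embedding.

**Proposition 3.4** *If $K$ is normal and $Y$ contains a copy of $C[0,1]$, then every separable space $X$ is admissible.*

*Proof* Transfer $d(\cdot,K)$ to an equivalent half-norm $\rho$ on $C[0,1]$. It is the support function of a weak$^*$ compact convex set $D$ of measures. By (2), the set $\kappa(D-D)$ contains the dual unit ball, hence all Dirac measures. Put $\alpha=1/(2\kappa)$. For every $t\in(0,1)$ there is therefore $m_t\in D$ with $|m_t(\{t\})|\ge\alpha$.

Choose rationals $0<a<a'<t<b'<b<1$ such that $|m_t|((a,b)\setminus\{t\})\le\alpha/2$. On some uncountable set $T$ of points $t$, these four rationals and the sign $\epsilon$ of $m_t(\{t\})$ are constant. The closure of $T$ contains a Cantor set $\Delta\subset(a,b)$.

Let $\gamma$ map $\Delta$ continuously onto $(U_{X^*},w^*)$. Define $Ax(t)=\gamma(t)(x)$ on $\Delta$ and $Ax=0$ outside $(a,b)$, and extend affinely on the remaining intervals. Then $A:X\to C[0,1]$ is a linear isometry, and $\sup_{t\in T}\epsilon Ax(t)=\|x\|$. Hence
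$$\rho(Ax)\ge\sup_{t\in T}m_t(Ax)\ge\frac\alpha2\|x\|,$$
and Proposition 2.2 applies. □

### 3.2 The case of $L_p$

The space $L_p$ is admissible for its usual cone: use $x\mapsto(x,-x)$ and the lattice isomorphism $L_p\oplus L_p\cong L_p$. To construct a normal cone for which it is not, we first show that every copy of $L_p$ almost contains functions concentrated at each sufficiently small scale.

The set function $\nu$ below is modeled on the square function technique of [14, Section 9]. Distortion relative to isomorphic copies of the whole space was considered in [17].

**Lemma 3.5** *Let $1<p<\infty$, $p\ne2$, let $T:L_p\to L_p$ be an isomorphic embedding, and let $0<\varepsilon\le1$. There are $R$ and $m_0$ such that, for every $m\ge m_0$, some $h\in L_p$ satisfies*
$$\|h\|=1,\qquad d(h,T(L_p))\le\varepsilon,\qquad |\operatorname{supp}h|\le R2^{-m},\qquad\|h\|_\infty^p\le R2^m .$$

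*Proof* Put $s=p/2$. Let $\mathcal D_k$ be the family of dyadic intervals of length $2^{-k}$. Let $\mathcal C_j$ be the set of finitely supported probability vectors $c=(c_k)_{k\geq0}$ with $c_k=0$ for $k<j$. For a dyadic interval $I$ and independent random signs $\epsilon_J$, define
$$u_c(I)=\sum_k\sqrt{c_k}\sum_{J\in\mathcal D_k,\,J\subset I}\epsilon_J1_J,\qquad V_c(I)=\sum_kc_k\sum_{J\in\mathcal D_k,\,J\subset I}(T1_J)^2 .$$
By Khintchine's inequality, the quantities
$$\int V_c(I)^s,\qquad \mathbb E\|Tu_c(I)\|^p,\qquad \mathbb E\|u_c(I)\|^p,\qquad |I|\Big(\sum_{2^{-k}\le|I|}c_k\Big)^s$$
are comparable, with constants depending only on $p$ and $T$. So there is $\beta$ such that
$$\beta^{-1}|I|\le\int V_c(I)^s\le\beta|I|. \tag{4}$$
Here the upper bound always holds, and the lower bound holds when $c\in\mathcal C_j$ and $2^{-j}\le|I|$.

*Step 1: a limit of the $V_c$.* Define
$$F(c)=\operatorname{sign}(s-1)\sum_I|I|\int V_c(I)^s,$$
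where $I$ runs over all dyadic intervals. The function $F$ is convex, and it is bounded by (4). The numbers $\inf_{\mathcal C_j}F$ increase to a finite limit. Choose $c^j\in\mathcal C_j$ with $F(c^j)$ tending to this limit, and write $V_j=V_{c^j}$.

Put $\Phi(a,b)=\big|\frac{a^s+b^s}2-(\frac{a+b}2)^s\big|$ for $a,b\geq0$. Since $(c^j+c^l)/2\in\mathcal C_{\min\{j,l\}}$,
$$\sum_I|I|\int\Phi(V_j(I),V_l(I))=\frac{F(c^j)+F(c^l)}2-F\Big(\frac{c^j+c^l}2\Big)\longrightarrow0$$
as $j,l\to\infty$. As $s\ne1$, the function $\Phi$ vanishes only on the diagonal. By homogeneity and compactness, for each $\eta>0$ there is $C_\eta$ such that
$$|a^s-b^s|\le\eta(a^s+b^s)+C_\eta\Phi(a,b).$$
Therefore $V_j(I)^s$ is a Cauchy sequence in $L_1$. Write its limit as $\nu(I)^s$, with $\nu(I)\ge0$. Then $\int\nu(I)^s\le\beta|I|$. By convergence in measure, $\nu(I)=\nu(I')+\nu(I'')$ almost everywhere, where $I',I''$ are the halves of $I$.

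*Step 2: control of heights.* We claim that for each $\eta>0$ there are $L\geq1$ and $m_0$ such that
$$\sum_{I\in\mathcal D_m}\int_{\{\nu(I)\notin[1/L,L]\}}\nu(I)^s<\eta,\qquad m\ge m_0. \tag{5}$$
Put $\nu_0=\nu([0,1])$. If $s>1$, the sum of the integrands is at most $\nu_0^s1_{\{\nu_0>L\}}+L^{1-s}\nu_0$, and (5) follows.

Let $s<1$. The functions $H_m=\sum_{I\in\mathcal D_m}\nu(I)^s$ increase to a function $H$ with $\int H\le\beta$. At each point, the terms with $\nu(I)>L$ have sum at most $H1_{\{\nu_0>L\}}$. Let $Q_m$ be the sum of the terms with $\nu(I)<1/L$. The corresponding values $\nu(I)$ add up to at most $L^{s-1}H$. Apply the subadditivity of $t\mapsto t^s$ inside each interval of $\mathcal D_{m_0}$. For $m\geq m_0$ this gives
$$H_{m_0}\le2^{m_0}(L^{s-1}H)^s+H_m-Q_m .$$
Hence $Q_m\le H-H_{m_0}+2^{m_0}(L^{s-1}H)^s$. Choosing first $m_0$ and then $L$ proves (5).

*Step 3: choice of $h$.* Let $B$ be a constant for the Khintchine inequalities used below; it depends only on $p$. Apply (5) with $\eta=(\varepsilon/2)^p/(4B^2\beta)$. Fix $m\ge m_0$ and put $t=2^{-m}$. Some $I\in\mathcal D_m$ contributes less than $\eta t$ to (5).

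For large $j$, the $L_1$ convergence in Step 1 and (4) show that $V=V_j(I)$ and $G=\{1/(2L)\le V\le2L\}$ satisfy
$$\frac t\beta\le\int V^s\le\beta t,\qquad\int_{[0,1]\setminus G}V^s<\eta t,\qquad|G|\le(2L)^s\beta t .$$
Put $g=Tu_{c^j}(I)$. Pointwise,
$$B^{-1}V^s\le\mathbb E|g|^p\le BV^s,\qquad\mathbb E|g|^{p+2}\le BV^{s+1}.$$
Let $M^2=2L\beta/\eta$ and $g'=g1_{G\cap\{|g|\le M\}}$. Then
$$\mathbb E\|g-g'\|^p\le B\eta t+BM^{-2}\int_GV^{s+1}\le2B\eta t .$$
It follows that
$$\mathbb E\big(\|g\|^p-(2/\varepsilon)^p\|g-g'\|^p\big)\ge\frac t{2B\beta}.$$
For some choice of signs we therefore have both $\|g\|^p\ge t/(2B\beta)$ and $\|g-g'\|\le\frac\varepsilon2\|g\|$. In particular $\|g'\|\ge\|g\|/2$. The function $h=g'/\|g'\|$ has the required properties, with $R=\max\{(2L)^s\beta,\ 2B\beta(2M)^p\}$. □

The next construction uses the coding idea of Maurey and Rosenthal [19].

**Theorem 3.6** *Let $1<p<\infty$, $p\ne2$. There is a solid normal cone $K\subset L_p$ such that $L_p$ is not admissible for $(L_p,K)$.*

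*Proof* We work in $\mathbb R\oplus L_p\cong L_p$, with norm $|\tau|+\|y\|$.

*Step 1: separated scales.* Choose $\delta_n\in(0,1)$ decreasing to zero so fast that $\eta_n=\delta_n^{1-1/p}$ satisfies
$$\eta_n+\frac n{\delta_n}\sum_{l>n}\eta_l\le2^{-np},\qquad n\geq 1.$$
Let $A_n$ be a countable dense subset of
$$\{h\in L_p:\ \|h\|=1,\ |\operatorname{supp}h|\le\delta_n,\ \|h\|_\infty^p\le n/\delta_n\}.$$
Apply Lemma 3.5 with $m$ chosen so that $\delta_n/2<R2^{-m}\le\delta_n$. For $n\geq 2R^2$ this choice gives $R2^m\le n/\delta_n$. Hence
$$\inf_{h\in A_n}d(h,E)\longrightarrow0 \tag{6}$$
for every subspace $E\subset L_p$ isomorphic to $L_p$.

Let $h_n\in\operatorname{conv}(A_n\cup\{0\})$. By Hölder's inequality $\|h_n\|_1\le\eta_n$, so $\Omega_n=\{|h_n|>1\}$ has measure at most $\eta_n$. The restrictions of the $h_n$ to the sets $\Omega_n\setminus\bigcup_{l>n}\Omega_l$ are disjointly supported. By the choice of $(\delta_n)$, the $n$th restriction differs from $h_n$ by at most $2^{-n}$ in norm. Consequently, for finitely supported $(\lambda_n)$ with $0\le\lambda_n\le\tau$,
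$$\Big|\,\Big\|\sum\lambda_nh_n\Big\|-\Big(\sum\|\lambda_nh_n\|^p\Big)^{1/p}\Big|\le2\tau. \tag{7}$$

*Step 2: the cone.* Consider the countable set of tuples $a=(l,h_1,\dots,h_i)$, where $l\ge1$ and $i\ge0$ are integers and $h_j\in\bigcup_nA_n$. Fix an injection $\sigma$ of this set into the positive integers, with $\sigma(l,h_1,\dots,h_i)\ge l$. Call $a$ *special* if
$$h_j\in A_{\sigma(l,h_1,\dots,h_{j-1})},\qquad 1\le j\le i,$$
and put $w_a=h_1+\cdots+h_i$. From now on all tuples are special.

Let $K$ be the closure of the convex cone of all vectors
$$k=\Big(\tau,\ z+\sum_a\theta_aw_a\Big),\qquad\theta_a\ge0,\quad\|z\|+\sum_a\theta_a\le\tau, \tag{8}$$
where the sums are finite. The point $(1,0)$ is interior to $K$.

*Step 3: normality.* Given a representation (8), let $\lambda(a)$ be the sum of $\theta_b$ over all tuples $b$ extending $a$, including $a$ itself. Then $\sum_h\lambda(a,h)\le\lambda(a)\le\tau$, and
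$$\sum_a\theta_aw_a=\sum_ay_a,\qquad y_a=\sum_h\lambda(a,h)h\ \in\ \lambda(a)\operatorname{conv}(A_{\sigma(a)}\cup\{0\}).$$
Put $\Lambda=(\sum_a\lambda(a)^p)^{1/p}$ and $\Lambda'=(\sum_a\|y_a\|^p)^{1/p}$. Clearly $\Lambda'\le\Lambda$. Since $\sigma$ is injective, (7) shows that the norm of the second component of $k$ differs from $\Lambda'$ by at most $3\tau$.

If $\lambda(a,h)\ge\frac34\lambda(a)$ for some $h$, then $\|y_a\|\ge\lambda(a)/2$. Otherwise $\sum_h\lambda(a,h)^p\le(3/4)^{p-1}\lambda(a)^p$. Put $C_p=(1-(3/4)^{p-1})^{-1}$. In both cases,
$$\lambda(a)^p\le2^p\|y_a\|^p+C_p\Big(\lambda(a)^p-\sum_h\lambda(a,h)^p\Big),$$
since the bracket is always nonnegative. When we sum over $a$, the brackets telescope to $\sum_l\lambda((l))^p\le\tau^p$. Thus
$$\Lambda^p\le2^p(\Lambda')^p+C_p\tau^p .$$

We conclude that $\|k\|$ is comparable to $\tau+\Lambda$, with constants depending only on $p$, for every representation (8). Adding a second representation cannot decrease $\tau$ or $\Lambda$. Hence $\|k\|\le c\|k+k'\|$ for all vectors of the form (8), with $c$ depending only on $p$. This inequality passes to the closure. So $K$ is normal, and in particular pointed.

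*Step 4: no copy of $L_p$ is transversal.* Let $E\subset\mathbb R\oplus L_p$ be isomorphic to $L_p$. Since $L_p$ is isomorphic to its hyperplanes, $E_0=\{y:(0,y)\in E\}$ is also isomorphic to $L_p$.

Fix $N$. By (6) there is $l$ such that every $A_n$ with $n\ge l$ contains a vector within $1/N$ of $E_0$. Choosing such vectors successively, we obtain a special tuple $a=(l,h_1,\dots,h_N)$ and $y\in E_0$ with $\|y-w_a\|\le1$. Since $(1,w_a)\in K$, we have $d((0,y),K)\le2$. On the other hand, (7) gives $\|y\|\ge N^{1/p}-3$. As $N$ is arbitrary, $E$ is not transversal. Proposition 2.2 completes the proof. □

Together with Corollary 3.2, this shows that for $1<p<\infty$ the space $L_p$ is admissible for all its normal cones exactly when $p=2$.

### 3.3 The case of self-dual cones

Let $K=K^*$ be a self-dual cone in $\ell_2$. Moreau's decomposition gives
$$d(y,K)^2+d(-y,K)^2=\|y\|^2,$$
and $K$ is normal. By Milman's theorem, a Lipschitz function on the sphere is almost constant on the spheres of suitable subspaces of any finite dimension (see [20, Section 1]). So there are transversal subspaces of every finite dimension with constant arbitrarily close to $1/\sqrt2$.

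Infinite dimensional subspaces behave differently. Put
$$\mu(K)=\sup_{\dim E=\infty}\ \inf_{y\in E,\ \|y\|=1}d(y,K).$$
We use the following theorem from [20, Section 3]. For every $\delta>0$ there are subsets $A_1,A_2,\dots$ of the unit sphere of $\ell_2$, each at distance zero from every infinite dimensional subspace, such that $|\langle x,y\rangle|\le\delta$ whenever $x\in A_n$, $y\in A_m$ and $n\ne m$. We combine it with the coding of [11, Section 1].

**Theorem 3.7** *Every self-dual cone $K\subset\ell_2$ has $\mu(K)>0$. For every $\varepsilon>0$, some solid self-dual cone has $\mu(K)<\varepsilon$.*

*Proof* The first assertion follows from Theorem 3.1.

Fix $N\ge2$ and take the sets $A_n$ for $\delta=N^{-2}$. We may replace them by countable dense subsets. Let $\sigma$ be an injection from the finite sequences in $\bigcup_n A_n$, including the empty one, into the positive integers. Let $W$ consist of all sums $x_1+\cdots+x_N$ with $x_i\in A_{\sigma(x_1,\dots,x_{i-1})}$ for each $i$. Then $N-1\le\|w\|^2\le N+1$ for $w\in W$.

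Let $w=\sum x_i$ and $w'=\sum x'_j$ be two such sums. The vectors $x_i$ and $x_j'$ are drawn from the same set $A_n$ only if $i=j$ and their predecessors coincide. For all these indices except possibly the last, $x_i=x_i'$. The other pairs contribute at least $-N^2\delta=-1$ to $\langle w,w'\rangle$. Hence $\langle w,w'\rangle\ge-2$.

In the Hilbert sum $\mathbb R\oplus\ell_2$, the set
$$G=\{(\sqrt2,w):\ w\in W\ \text{ or }\ \|w\|\le(N+1)^{-1/2}\}$$
therefore has pairwise nonnegative inner products. By Zorn's lemma it lies in a maximal set $K$ with this property. Maximality gives $K=K^*$. So $K$ is a self-dual cone, and it is solid because it contains $G$.

Let $E$ be an infinite dimensional subspace. Then $E_0=\{y:(0,y)\in E\}$ is infinite dimensional. Choosing the $x_i$ successively, we find $w\in W$ arbitrarily close to $E_0$. Since $d((0,w),K)\le\sqrt2$, we get $\mu(K)\le\sqrt{2/(N-1)}$. □

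For such a cone, let $f$ be defined on an infinite dimensional space and be Gâteaux differentiable at a strict solution $\bar x$ of constant $\mu$. The proof of Proposition 2.2 shows that $\mu\le\varepsilon\|\nabla f(\bar x)\|$.

## 4 Unconditional case

An unconditional basis is *tight by support* if no two disjointly supported infinite dimensional block subspaces are isomorphic [6,7]. The first example is due to Gowers [10].

A *$C$-twin pair* of a basis consists of two $C$-equivalent sequences $(u_n)$ and $(v_n)$ of nonzero vectors, such that $u_n$ and $v_n$ have disjoint supports and $(u_n+v_n)$ is a block sequence. A basis is tight by support exactly when it has no twin pair. Indeed, a twin pair spans two isomorphic, disjointly supported block subspaces. Conversely, a gliding hump argument applied to an isomorphism between such subspaces produces a twin pair.

For a 1-unconditional basis, a twin pair can be taken with nonnegative coordinates. The positive and negative parts of $x=\sum a_n(u_n-v_n)$ are then
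$$x^+=\sum a_n^+u_n+\sum a_n^-v_n,\qquad x^-=\sum a_n^+v_n+\sum a_n^-u_n .$$
Therefore
$$\|x^-\|\le2C\|x^+\|,\qquad\|x^+\|\le2C\|x^-\|. \tag{9}$$

**Proposition 4.1** *Let $Y$ have a 1-unconditional basis, and let $K$ be its positive cone. Some infinite dimensional space is admissible if and only if the basis is not tight by support.*

*Proof* Here $d(y,K)=\|y^-\|$. If a twin pair exists, (9) shows that the vectors $u_n-v_n$ span a transversal subspace.

Conversely, let $E$ be infinite dimensional and transversal with constant $\mu\le1$. Choose $y_n\in E$ and a normalized block sequence $(z_n)$ with $\sum\|y_n-z_n\|\le\mu/4$. The span of $(z_n)$ is then transversal with constant $\mu/2$. For $a_n\ge0$ we have $(\sum a_nz_n)^\pm=\sum a_nz_n^\pm$, so
$$\frac\mu2\Big\|\sum a_nz_n\Big\|\le\Big\|\sum a_nz_n^\pm\Big\|\le\Big\|\sum a_nz_n\Big\|.$$
By unconditionality this holds for all real $a_n$. Thus $(z_n^+)$ and $(z_n^-)$ form a twin pair. □

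**Corollary 4.2** *There is an infinite dimensional uniformly convex space with a solid normal cone for which only finite dimensional spaces are admissible.*

*Proof* By [7, Section 4.1], there is a space with an unconditional basis that is tight by support and strongly asymptotically $\ell_1$. The latter means that any $n$ disjoint unit vectors, supported far enough out in terms of $n$, are equivalent to the basis of $\ell_1^n$ with a fixed constant. Renorm so that the basis is 1-unconditional.

This lattice does not contain the spaces $\ell_\infty^n$ uniformly on disjoint vectors. It therefore has a lower $r$-estimate for some finite $r$. Its 2-convexification $Z$ has an upper 2-estimate and a lower $2r$-estimate, and so admits an equivalent uniformly convex norm [18, Vol. II, Section 1.f]. Squaring coordinates would turn a twin pair of $Z$ into one of the original space. Hence the basis of $Z$ is tight by support.

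In $\mathbb R\oplus Z$, let $K=\{(\tau,z):\|z^-\|\le\tau\}$. This cone is solid. It is normal because, for $(\tau,z),(\tau',z')\in K$,
$$\|z\|\le\|z+z'\|+\tau+\tau' .$$
Since $K$ contains $\{0\}\times Z_+$, a transversal subspace meets $\{0\}\times Z$ in a subspace transversal for $Z_+$. By Proposition 4.1 it is finite dimensional. It remains to give $\mathbb R\oplus Z$ an equivalent uniformly convex norm. □

Under finite cotype, the obstruction found for the positive cone governs all normal cones. The proof stabilizes a supremum over block subspaces, in the manner of James [12].

**Theorem 4.3** *Let $Z$ have an unconditional basis and finite cotype. The following are equivalent:*

(i) *for every infinite dimensional subspace $Y\subset Z$ and every normal cone $K\subset Y$, some infinite dimensional space is admissible for $(Y,K)$;*

(ii) *no block sequence of the basis is tight by support.*

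*Proof* We may assume that the basis is 1-unconditional. Proposition 4.1, applied to block subspaces, shows that (i) implies (ii).

Assume (ii). Every infinite dimensional subspace contains a copy of a block subspace, and block subspaces inherit our hypotheses. It therefore suffices to show that no equivalent half-norm $\rho$ on $Z$ is degenerate. Suppose that one is.

Let $Z$ have cotype $r<\infty$. Replace $\|x\|$ by the supremum of $(\sum\|x_i\|^r)^{1/r}$ over all finite decompositions of $x$ into disjointly supported vectors $x_i$. This is an equivalent 1-unconditional norm, and it satisfies
$$\|u+v\|^r\ge\|u\|^r+\|v\|^r\qquad\text{for disjointly supported }u,v. \tag{10}$$

We claim that, after passing to a block subspace, there is $C$ such that every block sequence has a $C$-twin pair. Otherwise there are block sequences $\mathbf z^1,\mathbf z^2,\dots$, each a block sequence of the previous one, such that $\mathbf z^j$ has no $j$-twin pair. Choose successive nonzero vectors $w_j\in\operatorname{span}\mathbf z^j$. By (ii), $(w_j)$ has a $C$-twin pair for some $C$. Fix $j\geq C$. After finitely many terms are deleted, this pair is a $j$-twin pair of $\mathbf z^j$, a contradiction. We work in the block subspace given by the claim.

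For a block sequence $\mathbf z$, let $M(\mathbf z)$ be the supremum of $\rho$ on the unit sphere of its span. Put $M_0=\inf_{\mathbf z}M(\mathbf z)$. By (2), $M_0>0$. Put $\theta=(1+(2C)^{-r})^{-1/r}<1$, and choose $\varepsilon>0$ with $\varepsilon+(1+\varepsilon)\theta<1$.

Take $\mathbf z$ with $M(\mathbf z)\le(1+\varepsilon)M_0$. By Lemma 2.3, it has a normalized block sequence $(k_n)$ with $\sum\rho(k_n)\le\varepsilon M_0$. Take a $C$-twin pair $(u_n),(v_n)$ of $(k_n)$ with nonnegative coordinates.

Let $x\in\operatorname{span}(u_n-v_n)$, and form $x^\pm$ with respect to the basis $(k_n)$. The coordinates of $x^+$ lie in $[0,\|x\|]$, so $\rho(x^+)\le\varepsilon M_0\|x\|$. By (9) and (10), $\|x^-\|\le\theta\|x\|$. Hence
$$\rho(x)\le\rho(x^+)+\rho(-x^-)\le\big(\varepsilon+(1+\varepsilon)\theta\big)M_0\|x\| .$$
Thus $M((u_n-v_n))<M_0$, contrary to the definition of $M_0$. □

*Remark 4.4* The negative results also restrict nonsmooth problems. A Lipschitz map from a separable space into a reflexive space is Gâteaux differentiable outside a Haar null set [2, Chapter 6], [3]. So, for the cone of Theorem 3.6, the strict solutions of every Lipschitz map $L_p\to L_p$ form a Haar null set. The same holds for Lipschitz maps from any infinite dimensional separable space into the ordered space of Corollary 4.2. On an admissible space, by contrast, there is a linear objective for which every point is a strict solution.

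*Remark 4.5* We have not determined whether Theorem 3.6 holds for $p=1$, or whether finite cotype can be omitted from Theorem 4.3.

## References

1. Bachir, M., Flores, G.: Index of symmetry and topological classification of asymmetric normed spaces. arXiv:2002.10166 (2020)
2. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. American Mathematical Society, Providence (2000)
3. Christensen, J.P.R.: Topology and Borel Structure. North-Holland, Amsterdam (1974)
4. Domínguez Corella, A.: On the geometry of sharp minima. arXiv:2605.24766 (2026)
5. Durea, M.: Remarks on strict efficiency in scalar and vector optimization. J. Glob. Optim. **47**, 13–27 (2010)
6. Ferenczi, V., Rosendal, C.: Banach spaces without minimal subspaces. J. Funct. Anal. **257**, 149–193 (2009)
7. Ferenczi, V., Rosendal, C.: Banach spaces without minimal subspaces – examples. Ann. Inst. Fourier **62**, 439–475 (2012); arXiv:1104.4724
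8. Ginchev, I., Guerraggio, A., Rocca, M.: From scalar to vector optimization. Appl. Math. **51**, 5–36 (2006)
9. Gowers, W.T.: Lipschitz functions on classical spaces. Eur. J. Comb. **13**, 141–151 (1992)
10. Gowers, W.T.: A solution to Banach's hyperplane problem. Bull. Lond. Math. Soc. **26**, 523–530 (1994)
11. Gowers, W.T., Maurey, B.: The unconditional basic sequence problem. J. Am. Math. Soc. **6**, 851–874 (1993)
12. James, R.C.: Uniformly non-square Banach spaces. Ann. Math. **80**, 542–550 (1964)
13. Jiménez, B.: Strict efficiency in vector optimization. J. Math. Anal. Appl. **265**, 264–284 (2002)
14. Johnson, W.B., Maurey, B., Schechtman, G., Tzafriri, L.: Symmetric structures in Banach spaces. Mem. Am. Math. Soc. **19**, no. 217 (1979)
15. Krivine, J.-L., Maurey, B.: Espaces de Banach stables. Isr. J. Math. **39**, 273–295 (1981)
16. Larman, D.G., Mani, P.: Almost ellipsoidal sections and projections of convex bodies. Math. Proc. Camb. Philos. Soc. **77**, 529–546 (1975)
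17. Lindenstrauss, J., Pełczyński, A.: Contributions to the theory of the classical Banach spaces. J. Funct. Anal. **8**, 225–249 (1971)
18. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces, vols. I and II. Springer, Berlin (1977, 1979)
19. Maurey, B., Rosenthal, H.P.: Normalized weakly null sequence with no unconditional subsequence. Stud. Math. **61**, 77–98 (1977)
20. Odell, E., Schlumprecht, Th.: The distortion problem. Acta Math. **173**, 259–281 (1994)
21. Rosenthal, H.P.: A characterization of Banach spaces containing $\ell^1$. Proc. Natl. Acad. Sci. USA **71**, 2411–2413 (1974)
22. Zheng, X.Y., Yang, X.M., Teo, K.L.: Sharp minima for multiobjective optimization in Banach spaces. Set-Valued Anal. **14**, 327–345 (2006)
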